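\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\U}{{\mathbf U}}
\newcommand{\W}{{\mathbf W}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\Ss}{{\mathcal S}}
\numberwithin{equation}{section}

\title{Convergence via Counting: An Elementary Proof of the Batch-Size Bounds for (Conditional) Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample bound of Huang and Liu for the distance covariance of sub-Gaussian random vectors, with their constants unchanged. The proof expands one even moment of the error and counts repeated indices. It needs no truncation, no passage to $U$-statistics, no exponential inequality and no separate estimate of the bias. The same expansion applies to their second bound, on conditional distance covariance. That bound is false for some of the bandwidths allowed in its statement. We determine exactly the bandwidth sequences for which it holds, with a bias constant depending on the distribution, and prove it for all of them. These include Silverman's rule.
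\end{abstract}

\section{Introduction}

Group fairness in machine learning is often expressed as independence. Demographic parity asks that a prediction be independent of a sensitive attribute, and equalized odds asks for the same given the true label. Distance covariance (DC) \cite{SRB07} and conditional distance covariance (CDC) \cite{WPH15} vanish exactly in these two situations, and Huang and Liu \cite{HL24} use their empirical versions as training penalties. Since a penalty is computed on a mini-batch, one wants to know how far its value on $n$ observations can be from its population value. Theorems 1 and 2 of \cite{HL24} address this question for DC and CDC, respectively.

The proofs in \cite{HL24} split each statistic into three sums. Every sum is truncated, compared with a $U$-statistic, and controlled by Hoeffding's inequality. Our starting point is that the resulting bounds say nothing until the deviation reaches the order $(\log n)^{3/2}/\sqrt n$, and that beyond this point they ask only for a polynomially small probability. A single moment of order about $\log n$ is therefore enough. When that moment is expanded, a term survives only if many of its indices are repeated, and such terms are rare.

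The paper makes two contributions.

(1) {\bf We prove the DC bound, with its original constants, by one count.} Apart from the count, the proof uses only the inequalities of H\"older and Markov and the triangle inequality. It is given in full in Appendices \ref{app:kernel} and \ref{app:dc}.

(2) {\bf We prove the CDC bound for every bandwidth sequence for which it is true.} The statistic has a bias of order $1/(nh^r)$, where $h$ is the bandwidth and $r$ is the dimension of the conditioning variable. This term is missing from \cite[Theorem 2]{HL24}, so that theorem cannot be proved as printed. We restore the term and determine when it may be dropped. We also prove the $O(h^2)$ smoothing estimate, which \cite{HL24} quotes from \cite{WPH15}.

Bold letters denote random vectors, $\|\cdot\|$ is the Euclidean norm, $\|\xi\|_{L^k}=(\E|\xi|^k)^{1/k}$, and $[n]=\{1,\dots,n\}$.

\section{Related Works}

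Deviation bounds for empirical DC have commonly been obtained through $U$-statistics. Li, Zhong and Zhu \cite{LZZ12} combined the three-term splitting with truncation and Hoeffding's inequality \cite{Hoe63} in their work on feature screening, and the argument of \cite{HL24} has the same structure. Wen et al.\ \cite{WPHW18} developed screening based on the conditional version.

General concentration results offer two ways to avoid truncation. Hoeffding's blocking argument gives a Bernstein inequality for $U$-statistics with sub-exponential kernels \cite[Theorem 4.4]{Pit17}, after which the diagonal terms of empirical DC must still be controlled. The entropy method gives a sub-exponential version of the bounded differences inequality \cite[Theorem 3.2]{MP21}, after which the bias must still be controlled. These tools yield sharper tails than ours, but the theorem in question does not need them.

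The closest work in method is the classical estimation of moments of $U$-statistics by expanding a power and discarding the terms that vanish; see Grams and Serfling \cite{GS73} and \cite[Section 5.2.2]{Ser80}. Major \cite{Maj07} derives tail bounds for degenerate $U$-statistics from high moments. We use the same idea, with a count that is explicit in the order of the moment and treats repetitions within one factor and between two factors alike. This is what removes the separate bias estimate. Our four-point kernel and its pointwise bound are those of Lyons \cite{Lyo13} and Janson \cite[Definition 1.2 and (3.7)]{Jan19}.

For CDC we group terms into connected components and use spanning trees. This is a standard device for sums with a dependency graph \cite{FMN16}; a related count for $U$-statistic kernels appears in \cite{LLGL26}. A diagonal bias of order $1/(nh^r)$ is also familiar from kernel-based semiparametric estimation \cite{CJ18,CY19}.

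Table \ref{tab:compare} lists the ingredients of each route to a bound for DC.

\begin{table}[htbp]
\centering
\caption{Comparison of routes to a deviation bound for empirical DC.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Route & Truncation & Separate diagonal or bias step & Tail inequality\\
\midrule
Splitting \cite{LZZ12,HL24} & Yes & Yes & Hoeffding\\
Blocking \cite{Hoe63,Pit17} & No & Yes & Bernstein\\
Entropy method \cite{MP21} & No & Yes & Maurer--Pontil\\
This paper & No & No & Markov\\
\bottomrule
\end{tabular}
\end{table}

\section{Distance Covariance and Its Conditional Version}

Subsection \ref{sec:def} recalls the statistics, and Subsection \ref{sec:conv} states the results. Let $\Y\in\R^p$, $\Z\in\R^q$ and $\U\in\R^r$ be random vectors, and let $(Y_i,Z_i,U_i)$, $i\ge1$, be independent copies of $(\Y,\Z,\U)$. The first $n$ copies form the sample matrices $Y,Z,U$. We write $\W=(\Y,\Z)$, $W_i=(Y_i,Z_i)$ and $w=(y,z)$.

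\subsection{Definitions}\label{sec:def}

For a law $\mu$ on $\R^p\times\R^q$ with finite second moments, set
\begin{equation}\label{eq:V}
\V^2(\mu)=\int \|y_1-y_2\|\,\bigl(\|z_1-z_2\|+\|z_3-z_4\|-2\|z_1-z_3\|\bigr)\,d\mu^{\otimes4}(w_1,\dots,w_4).
\end{equation}
This is the standard distance form of DC. It agrees with the definition by characteristic functions and, for an empirical law, with the definition by double centering \cite[Remark 3 and (2.18)]{SRB07}.

\begin{definition}[DC, \cite{SRB07}]
The population DC $\V^2(\Y,\Z)$ is the value of \eqref{eq:V} at the law of $\W$. The empirical DC $\V_n^2(Y,Z)$ is its value at $\frac1n\sum_{i=1}^n\delta_{W_i}$.
\end{definition}

\begin{definition}[CDC, \cite{WPH15}]\label{def:cdc}
Let $f$ be the density of $\U$, let $K_h$ be the density of $N(0,h^2I_r)$, and put $K_{ij}=K_h(U_i-U_j)$. Let $\mu_u$ be the law of $\W$ given $\U=u$, and let $\hat\mu_j=\sum_iK_{ij}\delta_{W_i}/\sum_iK_{ij}$. The population and empirical CDC statistics are
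\[
\Ss_a=12\int f(u)^5\,\V^2(\mu_u)\,du,\qquad
\Ss_n=\frac{12}{n}\sum_{j=1}^n\Bigl(\frac1n\sum_{i=1}^nK_{ij}\Bigr)^4\V^2(\hat\mu_j).
\]
\end{definition}

\subsection{Convergence in probability and the sample size}\label{sec:conv}

We assume that $\Y$ and $\Z$ are sub-Gaussian, so that for some $\kappa>0$,
\begin{equation}\label{eq:tail}
P(\|\Y\|>t)\le e^{1-t^2/\kappa},\qquad P(\|\Z\|>t)\le e^{1-t^2/\kappa}\qquad(t\ge0).
\end{equation}
This tail constant is written $K_1^2$ in Theorem 1 of \cite{HL24} and $K_1$ in their Theorem 2.

\begin{theorem}[Convergence of DC; Theorem 1 in \cite{HL24}]\label{thm:dc}
Assume \eqref{eq:tail}. For all $n\ge2$ and $\epsilon>0$,
\[
P\bigl(|\V_n^2(Y,Z)-\V^2(\Y,\Z)|>\epsilon\bigr)\le\frac3n+6en\exp\left(-\frac{\epsilon}{576\kappa}\sqrt{\frac n{\log n}}\right).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:dc}.
\end{proof}

For CDC we also assume the following smoothness condition.
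\begin{itemize}
\item[(S)] The vector $(\W,\U)$ has a density $g(w,u)$ that is twice differentiable in $u$. For some $L>0$, its Hessian in $u$ has operator norm at most $L$ everywhere.
\end{itemize}
In \cite{HL24}, both $f$ and the conditional density of $\W$ given $\U$ are assumed to have bounded first and second derivatives. This implies (S) by the product rule, because a bound on the gradient of a probability density also bounds the density.

\begin{theorem}[Convergence of CDC]\label{thm:cdc}
Assume \eqref{eq:tail} and {\rm(S)}. There is a constant $C$, depending only on the law of $(\Y,\Z,\U)$, such that for $n\ge2$ and $n^{-1/r}\le h\le1$,
\[
|\Ss_n-\Ss_a|\le C\left(h^2+\frac1{nh^r}+\frac{\log n}{\sqrt n}\right)
\]
with probability at least $1-n^{-120}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cdc}.
\end{proof}

Theorem 2 of \cite{HL24} asserts inequality \eqref{eq:HL} below whenever $h\to0$ and $nh^r\to\infty$. Theorem \ref{thm:cdc} implies this assertion for every bandwidth sequence for which it is true.

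\begin{theorem}[Exact range of Theorem 2 in \cite{HL24}]\label{thm:range}
Fix $r$ and a sequence $h=h_n>0$ with $h\to0$ and $nh^r\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] For every law satisfying \eqref{eq:tail} and {\rm(S)}, there is a constant $C$ such that for all $n\ge2$ and $\epsilon>0$,
\begin{equation}\label{eq:HL}
P\bigl(|\Ss_n-\Ss_a|>\epsilon+Ch^2\bigr)\le\frac8{n^{120}}+8en\exp\left(-\frac{\epsilon}{3840\kappa}\sqrt{\frac n{\log n}}\right).
\end{equation}
\item[(b)] For every $\eta>0$, there is a constant $C_\eta$ such that for all $n\ge2$,
\[
\frac1{nh^r}\le C_\eta h^2+\eta\,\frac{(\log n)^{3/2}}{\sqrt n}.
\]
\end{itemize}
If {\rm(b)} fails, then {\rm(a)} already fails for independent Gaussian $\Y,\Z,\U$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:range}.
\end{proof}

Condition (b) holds whenever $nh^{r+2}$ is bounded away from zero. In particular it holds for Silverman's rule $h=(n(r+2)/4)^{-1/(r+4)}$, the choice made in \cite{HL24}. It fails for $h=(\log n/n)^{1/r}$, which their statement allows. The discrepancy arises where Hoeffding's inequality is applied in their proof: the range used there omits the four kernel weights, which are unbounded as $h\to0$. In addition, \cite{HL24} identifies the constant $C$ in \eqref{eq:HL} with the bound on the derivatives. Remark \ref{rem:C} shows that $C$ cannot depend on that bound alone.

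\section{Conclusion}

The batch-size bound for distance covariance follows from one moment and a count of repeated indices. For the conditional statistic, the same expansion exposes a diagonal term $1/(nh^r)$ and leads to the exact range of bandwidths in which the bound of Huang and Liu holds. Our conditional results assume densities, as their theorem does. We have not treated the extension to a discrete conditioning variable that they suggest after it.

\appendix

\section{Some useful facts}\label{app:kernel}

Define
\begin{align*}
\Delta(x_1,\dots,x_4)&=\|x_1-x_2\|-\|x_2-x_3\|+\|x_3-x_4\|-\|x_4-x_1\|,\\
\phi(w_1,\dots,w_4)&=\tfrac14\,\Delta(y_1,\dots,y_4)\,\Delta(z_1,\dots,z_4).
\end{align*}

\begin{lemma}[Four-point kernel, \cite{Lyo13,Jan19}]\label{lem:kernel}
We have $\V^2(\mu)=\int\phi\,d\mu^{\otimes4}$ and
\[
|\phi|\le\|y_1-y_3\|\,\|z_2-z_4\|\le\|y_1\|^2+\|z_2\|^2+\|y_3\|^2+\|z_4\|^2.
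\]
\end{lemma}
\begin{proof}
The sixteen products in $4\phi$ pair two sides of a quadrilateral. Four pair a side with itself, four pair opposite sides, and eight pair adjacent sides with a minus sign. Integration gives \eqref{eq:V}. Grouping consecutive terms of $\Delta$ in the two possible ways gives $|\Delta|\le2\|x_1-x_3\|$ and $|\Delta|\le2\|x_2-x_4\|$, and the bound follows.
\end{proof}

By \eqref{eq:tail}, $\|\Y\|^2/\kappa$ and $\|\Z\|^2/\kappa$ are stochastically dominated by one plus a standard exponential variable. Since $(k!)^{1/k}\le k$, it follows that
\begin{equation}\label{eq:moments}
\bigl\|\,\|\Y\|^2\bigr\|_{L^k}\le\kappa(k+1),\qquad\bigl\|\,\|\Z\|^2\bigr\|_{L^k}\le\kappa(k+1)\qquad(k=1,2,\dots).
\end{equation}

\section{Proof of Theorem \ref{thm:dc}}\label{app:dc}

\begin{proof}[Proof of Theorem \ref{thm:dc}]
We may assume that $n\ge4$ and $\epsilon>576\kappa\log(6en)\sqrt{(\log n)/n}$, since otherwise the right side is at least $1$. Let $k$ be the even integer in $[\log n-1,\log n+1)$. Then $2\le k\le2\log n$ and $k+1\le\log(6en)$. As $80\sqrt2<576/e$, Lemma \ref{lem:dc} below gives $\|\V_n^2-\V^2\|_{L^k}\le\epsilon/e$. By Markov's inequality, the probability in question is at most $e^{-k}\le e/n\le3/n$.
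\end{proof}

\begin{lemma}\label{lem:dc}
Under \eqref{eq:tail}, for every even $k\ge2$,
\[
\|\V_n^2(Y,Z)-\V^2(\Y,\Z)\|_{L^k}\le80\kappa(k+1)\sqrt{k/n}.
\]
\end{lemma}
\begin{proof}
For $I=(i_1,\dots,i_4)\in[n]^4$, put $\xi_I=\phi(W_{i_1},\dots,W_{i_4})-\V^2(\Y,\Z)$. By Lemma \ref{lem:kernel} and \eqref{eq:moments}, $\|\xi_I\|_{L^k}\le B:=8\kappa(k+1)$ for every $I$, and $\E\xi_I=0$ when the entries of $I$ are distinct. Lemma \ref{lem:kernel} applied to the empirical law gives
\[
\E(\V_n^2-\V^2)^k=\frac1{n^{4k}}\sum_{I_1,\dots,I_k}\E[\xi_{I_1}\cdots\xi_{I_k}].
\]
By H\"older's inequality, each term has absolute value at most $B^k$.

Read $I_1\cdots I_k$ as a word of length $4k$ in the alphabet $[n]$, and call a position a \emph{repeat} if its letter has appeared earlier. If each of the four letters of some block $I_t$ occurs only once in the word, then $\xi_{I_t}$ is centered and independent of the other factors, so the term is zero. In a nonzero term, therefore, at least $k$ positions carry a letter that occurs more than once. A letter occurring $j\ge2$ times accounts for $j-1\ge j/2$ repeats, so the word has at least $k/2$ repeats.

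In a uniformly random word, each position is a repeat with probability at most $4k/n$, whatever the earlier letters are. A union bound over sets of $k/2$ positions now gives
\[
\E(\V_n^2-\V^2)^k\le B^k\binom{4k}{k/2}\Bigl(\frac{4k}n\Bigr)^{k/2}\le B^k\Bigl(\frac{32ek}{n}\Bigr)^{k/2},
\]
where we used $\binom ab\le(ea/b)^b$. Since $32e<100$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:cdc}}\label{app:cdc}

In this section the hypotheses of Theorem \ref{thm:cdc} are in force and $N=nh^r\ge1$. The letter $C$ denotes constants depending only on the law of $(\Y,\Z,\U)$. For $I=(i_0,\dots,i_4)\in[n]^5$, put
\[
\psi_I=12\,\phi(W_{i_1},\dots,W_{i_4})\prod_{j=1}^4K_{i_0i_j}.
\]
By Definition \ref{def:cdc} and Lemma \ref{lem:kernel}, $\Ss_n=n^{-5}\sum_I\psi_I$. Let $\theta_h$ be the mean of $\psi_I$ at five distinct indices.

\begin{proof}[Proof of Theorem \ref{thm:cdc}]
Let $k$ be the least even integer with $k\ge120\log n$. Lemma \ref{lem:cdc} below and Markov's inequality give $|\Ss_n-\theta_h|\le C(1/N+\log n/\sqrt n)$ outside an event of probability at most $e^{-k}\le n^{-120}$. Lemma \ref{lem:bias} gives $|\theta_h-\Ss_a|\le Ch^2$.
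\end{proof}

\begin{lemma}[Smoothing error]\label{lem:bias}
We have $\sup f\le C$, $|\theta_h|\le C$ and $|\theta_h-\Ss_a|\le Ch^2$.
\end{lemma}
\begin{proof}
We first dominate $g$ by a function of $w$ alone. Let $\gamma(w)=\int g(w,u)\,du$ and $\alpha=1/(r+2)$. By (S),
\[
|g(w,u+v)-g(w,u)-v\cdot\nabla_ug(w,u)|\le L\|v\|^2/2.
\]
Taking $v=-\nabla_ug/L$ and using $g\ge0$ gives Glaeser's inequality $\|\nabla_ug\|^2\le2Lg$ \cite{Gla63}. Integrating instead over the ball $\|v\|^2\le g(w,u)/L$, where the linear term cancels, gives $g^{1+r/2}\le C\gamma$. Hence $g$, $\|\nabla_ug\|$ and $\gamma$ are all at most $G:=C(\gamma+\gamma^\alpha)$. Considering separately $\gamma\le e^{-\|w\|}$ and $\gamma>e^{-\|w\|}$, we have $\gamma^\alpha\le e^{-\alpha\|w\|}+e^{\|w\|}\gamma$. Thus \eqref{eq:tail} implies
\begin{equation}\label{eq:G}
\int(1+\|w\|^2)\,G(w)\,dw<\infty.
\end{equation}
In particular $f\le\int G\le C$.

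Writing $g_j=g(w_j,\cdot)$, we have
\[
\theta_h-\Ss_a=12\int\phi(w_1,\dots,w_4)\left[\int g_0\Bigl(\prod_{j=1}^4(K_h*g_j)-\prod_{j=1}^4g_j\Bigr)du\right]dw_0\cdots dw_4.
\]
Since $|\phi|\le\prod_j(1+\|w_j\|^2)$, \eqref{eq:G} shows that the integrals for $\theta_h$ and $\Ss_a$ converge absolutely and are bounded by $C$. It remains to bound the bracket in absolute value by $Ch^2\prod_{j=0}^4G(w_j)$. By homogeneity, we may assume that each $g_j$ is $1$-Lipschitz, takes values in $[0,1]$, and has integral at most $1$.

Write $K_h*g_j=g_j+\delta_j$, where $|\delta_j|\le\sqrt r\,h$, and expand the product. Terms with two or more factors $\delta_j$ contribute at most $Ch^2$. Each remaining term is $\int A\delta_j$, where $A=\prod_{i\ne j}g_i$ is a product of four factors. Telescoping gives $\int|A(u+v)-A(u)|\,du\le4\|v\|$. As $K_h$ is even,
\[
\Bigl|\int A\delta_j\Bigr|=\frac12\Bigl|\iint K_h(v)\bigl(A(u+v)-A(u)\bigr)\bigl(g_j(u+v)-g_j(u)\bigr)\,du\,dv\Bigr|\le2rh^2.\qedhere
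\]
\end{proof}

\begin{lemma}\label{lem:cdc}
For even $k$ with $2\le k\le120\log n+2$, we have $\|\Ss_n-\theta_h\|_{L^k}\le C(1/N+k/\sqrt n)$.
\end{lemma}
\begin{proof}
Put $\xi_I=\psi_I-\theta_h$, and attach to $I$ the four edges $i_0i_1,\dots,i_0i_4$. A list $(I_1,\dots,I_s)$ then defines a multigraph with $4s$ edges, loops allowed, on the indices that it uses. Let
\[
m_s=n^{-5s}\sum|\E[\xi_{I_1}\cdots\xi_{I_s}]|,\qquad M=\max_{2\le s\le k}m_s^{1/s},
\]
where the sum runs over the lists whose multigraph is connected.

Expand the $k$th moment as in Lemma \ref{lem:dc}. The components of a list partition $[k]$, and the expectation factors over them because they use disjoint observations. At most $\binom kjk^{k-j}$ partitions $\pi$ of $[k]$ have exactly $j$ singletons. Therefore
\begin{equation}\label{eq:partition}
\E(\Ss_n-\theta_h)^k\le\sum_\pi\prod_{T\in\pi}m_{|T|}\le\sum_{j=0}^k\binom kjm_1^j(kM)^{k-j}=(m_1+kM)^k.
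\end{equation}

Now fix a connected list of length $s$ with $d$ vertices, so that $d\le4s+1$. By Lemma \ref{lem:kernel} and $|\theta_h|\le C$, each $|\xi_{I_t}|$ is at most $C\max_v(1+\|W_v\|^2)$ times the product of $1+K_{ij}$ over its four edges, where $v$ ranges over the $d$ vertices. Hence
\[
|\xi_{I_1}\cdots\xi_{I_s}|\le C^s\sum_v(1+\|W_v\|^2)^s\prod_{\text{edges }ij}(1+K_{ij}).
\]
Choose a spanning tree, and bound the factor of each of the other $4s+1-d$ edges by $2h^{-r}$. In the summand indexed by $v$, root the tree at $v$ and integrate out the other vertices, leaves first. Each integration costs at most $1+\sup f$. The root contributes at most $(Cs)^s$ by \eqref{eq:moments}. Thus
\[
\E|\xi_{I_1}\cdots\xi_{I_s}|\le(Cs)^sh^{-r(4s+1-d)}.
\]
There are at most $n^d(5s)^{5s}$ lists with $d$ vertices, so their total contribution to $m_s$ is at most
\[
(Cs^6)^s\,n^{1-s}\,N^{-(4s+1-d)}.
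\]
For $s=1$, the terms with $d=5$ have mean zero, and so $m_1\le C/N$. For $s\ge2$, summing over $d$ gives $m_s^{1/s}\le Cs^6n^{-1+1/s}$. This is at most $Cn^{-1/2}$ when $s=2$, and at most $Ck^6n^{-2/3}\le Cn^{-1/2}$ when $3\le s\le k$. Hence $M\le C/\sqrt n$, and \eqref{eq:partition} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:range}}\label{app:range}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Put $\ell_n=(\log n)^{3/2}/\sqrt n$ and $N=nh^r$.

Assume (b). We may suppose that $\epsilon\ge3840\kappa\ell_n$, since otherwise the right side of \eqref{eq:HL} exceeds $1$. Let $C_0$ be the constant of Theorem \ref{thm:cdc}, and take $\eta=\kappa/C_0$. For all large $n$, the error bound in that theorem is at most $C_0(1+C_\eta)h^2+2\kappa\ell_n$, and \eqref{eq:HL} follows. For the finitely many other $n$, enlarge $C$ until $P(|\Ss_n-\Ss_a|>Ch^2)\le n^{-120}$. This proves (a).

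Conversely, let $\Y,\Z\sim N(0,1)$ and $\U\sim N(0,\sigma^2I_r)$ be independent, and assume (a) for these laws only. We can take $\kappa=2$, and $\Ss_a=\theta_h=0$. For arbitrary indices,
\[
\E\phi(W_{i_1},\dots,W_{i_4})=\tfrac14\bigl(\E\Delta(Y_{i_1},\dots,Y_{i_4})\bigr)^2\ge0.
\]
If $i_1=i_2$ is the only coincidence, this equals $\frac14(\E|Y_1-Y_2|)^2=1/\pi$. The kernel weights are nonnegative and independent of the $W_i$. Keeping only the tuples $(i_0,\dots,i_4)$ whose sole coincidence is $i_1=i_2$, we obtain
\[
\E\Ss_n\ge\frac{12}\pi\,\frac{n(n-1)(n-2)(n-3)}{n^5}\int f\,(K_h^2*f)\,(K_h*f)^2=\frac{c_r\sigma^{-3r}+o(1)}N,
\]
where $c_r>0$ depends only on $r$. The last step uses $h^rK_h^2=(4\pi)^{-r/2}K_{h/\sqrt2}$, dominated convergence, and the fact that $\int f^4$ is proportional to $\sigma^{-3r}$.

On the other hand, take $\epsilon=3\cdot3840\kappa\ell_n=23040\,\ell_n$ in \eqref{eq:HL}. The exceptional event has probability $O(n^{-2})$, and $\|\Ss_n\|_{L^2}=O(1)$ by Lemma \ref{lem:cdc}. The Cauchy--Schwarz inequality gives $\E\Ss_n\le23040\,\ell_n+Ch^2+O(1/n)$. Since $1/n=o(1/N)$, for all large $n$ we have
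\[
\frac{c_r\sigma^{-3r}}{2N}\le23040\,\ell_n+Ch^2,
\]
where $C$ may depend on $\sigma$. Given $\eta$, choose $\sigma$ with $46080\,\sigma^{3r}/c_r\le\eta$. This gives (b) for large $n$, and enlarging $C_\eta$ covers the remaining $n$.
\end{proof}

\begin{remark}\label{rem:C}
The constant $C$ in \eqref{eq:HL} cannot depend only on the derivative bounds, even under Silverman's rule. Let $r=1$, and let $\U\sim N(0,1)$ be independent of a correlated, nondegenerate Gaussian pair $(\Y,\Z)$. Then
\[
\theta_h=12\,\V^2(\Y,\Z)\int f\,(K_h*f)^4=\frac{3\,\V^2(\Y,\Z)}{\pi^2(1+h^2)^{3/2}(5+h^2)^{1/2}},
\]
and $\Ss_a$ is the value of the last expression at $h=0$. Here $h^2\asymp n^{-2/5}$, so by Lemma \ref{lem:cdc} the ratio $|\Ss_n-\Ss_a|/h^2$ converges in probability to $c\,\V^2(\Y,\Z)$ for an absolute constant $c>0$. Taking $\epsilon=n^{-9/20}$ in \eqref{eq:HL} forces $C\ge c\,\V^2(\Y,\Z)>0$. Multiplying $(\Y,\Z)$ by $\lambda\ge1$ multiplies this lower bound by $\lambda^2$ and increases none of the derivative bounds.
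\end{remark}

\end{document}
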